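\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{conj}[thm]{Conjecture}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{cla}[thm]{Claim}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}
\def\kap{\kappa}
\def\HH{\mathcal{H}}
\def\GG{\mathcal{G}}
\def\RR{\mathcal{R}}
\def\Av{\mathcal{A}}
\def\Var{\operatorname{Var}}

\title[Minimizers of R\'enyi entropy]{On the minimizers of the R\'enyi entropy of a sum of independent random vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fix an order $1<p<\infty$. Madiman and Wang conjectured that generalized Gaussians minimize the R\'enyi entropy of a sum of $n$ independent random vectors in $\R^d$ with given entropies. Jaye, Livshyts, Paouris and Pivovarov disproved this, and suggested that for identically distributed summands a minimizer is still a small perturbation of the generalized Gaussian. We prove that a radially decreasing minimizer of their problem is within $C_p/n$ of it in $L^1$, and that the conjecture holds for such summands up to $C_p/n^2$. Both bounds are independent of $d$, and as such have the optimal order. For arbitrary entropies we determine the minimum up to an additive constant depending only on $p$. It follows that the largest error in the conjecture is $\frac13\log d+O_p(1)$. Finally, when $n$ and the ratios of the entropy powers are fixed and $d\to\infty$, we find the minimum up to $o(1)$, along with the explicit limit of the rearranged minimizers.
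\end{abstract}

\maketitle

\section{Introduction}

Let $1<p<\infty$ and $p'=p/(p-1)$. A random vector $X$ in $\R^d$ with density $f$ has $p$-R\'enyi entropy and entropy power
$$h_p(X)=-p'\log\|f\|_p,\qquad N_p(X)=\exp\bigl(\tfrac2d h_p(X)\bigr).$$
In the limiting case $p=1$, Shannon's entropy power inequality says that among independent vectors with prescribed entropies, Gaussians give the sum of least entropy; see \cite{DCT}. For $p=\infty$ uniform distributions on balls play this role, by theorems of Rogozin \cite{Ro} and of Madiman, Melbourne and Xu \cite{MMX}. This paper is about the orders in between. \emph{Given $H_1\geq\dots\geq H_n$, what is the infimum $\HH$ of $h_p(X_1+\dots+X_n)$ over independent vectors with $h_p(X_j)=H_j$, and what do the minimizers look like?}

The standard lower bounds come from the sharp form of Young's inequality. Bobkov and Chistyakov \cite{BC} proved that $N_p(\sum X_j)\geq e^{-1}p^{1/(p-1)}\sum N_p(X_j)$, and versions with a power of $N_p$ are due to Bobkov and Marsiglietti \cite{BM} and Li \cite{Li}. Ram and Sason \cite[Section IV]{RS} optimized the exponents in this method. They showed that there is a unique probability vector $\lambda_1\geq\dots\geq\lambda_n>0$ for which $\lambda_j(p'-\lambda_j)$ is proportional to $e^{2H_j/d}$, and that $\HH\geq\RR$, where
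\begin{equation}\label{RSdef}
\RR=\sum_j\lambda_jH_j+\frac d2\Bigl[\frac{\log p}{p-1}+\sum_j(p'-\lambda_j)\log\Bigl(1-\frac{\lambda_j}{p'}\Bigr)-\sum_j\lambda_j\log\lambda_j\Bigr].
\end{equation}
Recently Wu and Li \cite{WL} used uniform distributions on balls to show that $\HH=\RR+o(d)$ as $d\to\infty$, for a fixed number of summands with equal entropies.

The natural candidate for a minimizer is the \emph{generalized Gaussian}, the probability density
$$G(x)=\alpha(1-\beta|x|^2)_+^{1/(p-1)},$$
which has the largest $p$-R\'enyi entropy for its second moment \cite{CHV,LYZ}. Let $Z_j$ be independent generalized Gaussians with $h_p(Z_j)=H_j$, and put $\GG=h_p(Z_1+\dots+Z_n)$.

\begin{conj}[Madiman and Wang \cite{WM}] $\HH=\GG$.
\end{conj}

Jaye, Livshyts, Paouris and Pivovarov \cite{JLPP} studied the problem for identically distributed summands. They proved that it has a radially decreasing minimizer $Q$, found its Euler--Lagrange equation, and deduced that the conjecture fails for $d=1$ and $p=n=2$. On numerical grounds they suggested that $Q$ is nevertheless a small perturbation of $G$.

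We confirm this in a dimension-free form. For all $d\geq1$ and $n\geq2$, if $G$ and $Q$ have the same entropy and the $X_j$ have density $Q$, then (Theorem \ref{iid})
\begin{equation}\label{introiid}
\|Q-G\|_1\leq\frac{C_p}{n},\qquad 0\leq h_p\Bigl(\sum Z_j\Bigr)-h_p\Bigl(\sum X_j\Bigr)\leq\frac{C_p}{n^2}.
\end{equation}
Neither order can be improved uniformly in $d$.

For unequal entropies the picture is different. Put $\eps=1-\lambda_1$. Within a factor of $p$, this is the share of $\sum N_p(X_j)$ not carried by the largest term. We prove (Theorem \ref{general}) that
\begin{equation}\label{introgen}
\HH=\RR+\tfrac12\log(1+d\eps^3)+O_p(1),\qquad
\GG=\RR+\tfrac12\log(1+d\eps)+O_p(1),
\end{equation}
uniformly in $d$, $n$ and the $H_j$. The first formula gives the least entropy power of a sum within a factor $e^{O_p(1/d)}$. Together, the two formulas show that the largest error in the conjecture in dimension $d$ is $\frac13\log d+O_p(1)$. It occurs when $\eps$ is of order $d^{-1/3}$.

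If $n$ and $\lambda$ are fixed and $d\to\infty$, we compute $\HH$ and $\GG$ up to $o(1)$ and identify what replaces the generalized Gaussian (Theorem \ref{highdim}). The rearranged density of the $j$-th summand of any asymptotic minimizer approaches, in $L^1$, a dilate of
\begin{equation}\label{introprof}
\alpha\bigl(|x|^{-d\lambda_j/p'}-1\bigr)_+^{1/(p-1)},
\end{equation}
and these densities attain $\HH+o(1)$.

Section \ref{problem} sets up the problem. Section \ref{young} contains the main tool, a version of Young's inequality for Lorentz norms which gains a power of $d$ over Beckner's constant, uniformly in the number of factors. Sections \ref{error}, \ref{limit} and \ref{close} prove (\ref{introgen}), the statement about (\ref{introprof}), and (\ref{introiid}), in that order. The closing remarks include a sharp form of Rogozin's theorem for finite $p$ and equal entropies.

Some ingredients are classical. The use of high-dimensional balls in Young's inequality goes back to Brascamp and Lieb \cite{BL}; see also the discussion of Carbery's ball-testing principle in \cite{WL}. Passing from balls in $\R^d$ to Kingman's random walks \cite{Ki} in $\R^{d+2}$ is familiar from work on Khinchin inequalities \cite{KK}. Section \ref{close} builds on the variational approach of \cite{JLPP}.

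\section{The extremal problem in volume coordinates}\label{problem}

Throughout, $n\geq2$, $\sigma=1/p'$ and $m=1/(p-1)=p'-1$. Unless we say otherwise, the positive constants $C,c$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $p$. The centered ball of radius $r$ in $\R^d$ is $B_r$, its volume is $|B_r|=\omega_dr^d$, and $u(x)=|B_{|x|}|$.

For $0\leq a<1$ write $\|f\|_{(a)}=\|f\|_{1/(1-a)}$. For positive $a_j$ with sum $a\leq1$, put
$$Y(a_1,\dots,a_l)=\frac{A(a_1)\cdots A(a_l)}{A(a)},\qquad A(a)^2=\frac{a^a}{(1-a)^{1-a}}.$$
These constants multiply when factors are grouped, $A(1-a)=1/A(a)$, and
\begin{equation}\label{Ader}
(\log A^2)'(a)=\log(a(1-a))+2.
\end{equation}
The sharp Young inequality \cite{Be,BL} reads
\begin{equation}\label{beckner}
\|f_1*\dots*f_l\|_{(a)}\leq Y(a_1,\dots,a_l)^d\prod\|f_j\|_{(a_j)}.
\end{equation}
Its left side does not decrease when each $f_j$ is replaced by the symmetric decreasing rearrangement of $|f_j|$ \cite{BLL}.

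Set $\kap_0=1/p$ and $\kap_j=\sigma\lambda_j$ for $j\geq1$, so that $\kap_0+\dots+\kap_n=1$. Set $v_j=\kap_j(1-\kap_j)$ and $Y=Y(\kap_1,\dots,\kap_n)=\prod_{j\geq0}A(\kap_j)$. Then (\ref{RSdef}) becomes
$$\RR=\sum\lambda_jH_j-p'd\log Y.$$
A common dilation of the summands adds the same number to $H_j$, $\HH$, $\GG$ and $\RR$. In Sections \ref{error} and \ref{limit} we therefore assume that
\begin{equation}\label{normal}
H_j=\tfrac d2\log(2\pi ev_j),\quad\text{so that}\quad \RR=H_0+\frac{p'd}{2}\log\frac{\prod_{j\geq1}(1-\kap_j)}{\kap_0},
\end{equation}
where the first formula also defines $H_0$.

Let $f^\#$ be the decreasing rearrangement of $|f|$ on $(0,\infty)$. If $f$ is a density with entropy $H$, we call $F(u)=e^Hf^\#(e^Hu)$ its \emph{profile}. It satisfies $\|F\|_1=\|F\|_p=1$. For $0<a<1$ we use the Lorentz norm
$$[f]_a=\int_0^\infty|\{|f|>t\}|^{1-a}dt=(1-a)\int_0^\infty f^\#(u)u^{-a}du\geq\|f\|_{(a)}.$$
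For a density as above,
\begin{equation}\label{lorprof}
[f]_a=(1-a)e^{-aH}\int_0^\infty F(u)u^{-a}du.
\end{equation}

The next lemma is a case of the Carlson--Levin inequality \cite{Le}. For $0<\lambda<1$ and $\kap=\sigma\lambda$, let
$$F_\lambda(u)=\alpha\bigl((u_*/u)^{\kap}-1\bigr)_+^m,\qquad F_0(u)=\alpha\log_+^m(u_*/u),$$
where in each case $\alpha$ and $u_*$ are chosen to make the $L^1$ and $L^p$ norms equal to $1$. Thus $F_{\lambda_j}$ is the profile of (\ref{introprof}).

\begin{lem}\label{carlson}
If $F\geq0$ and $\|F\|_1=\|F\|_p=1$, then $\int Fu^{-\kap}du\leq\int F_\lambda u^{-\kap}du=:M(\lambda)$. Every maximizing sequence converges to $F_\lambda$ in $L^1$ and $L^p$. Moreover,
\begin{equation}\label{Mform}
M(\lambda)^{1/\kap}=\frac{\Gamma(p')\Gamma(1/\kap-m)}{\Gamma(1/\kap)}\lambda^{-m}(1-\lambda)^{m-1/\kap}\leq\frac{C}{1-\lambda}.
\end{equation}
\end{lem}

\begin{proof}
There are $b,b'>0$ with $u^{-\kap}\leq b+b'F_\lambda^{p-1}$, with equality on the support of $F_\lambda$. The inequality now follows from H\"older's inequality. Along a maximizing sequence $\int FF_\lambda^{p-1}\to1$. Uniform convexity gives convergence in $L^p$, and Scheff\'e's lemma then gives it in $L^1$.

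For $k<1/\kap$ we have $I_k=\int_0^1(u^{-\kap}-1)^kdu=\Gamma(k+1)\Gamma(1/\kap-k)/\Gamma(1/\kap)$, so $I_{m+1}/I_m=\lambda/(1-\lambda)$. By scaling, $M(\lambda)=(I_m+I_{m+1})I_m^{\lambda-1}I_{m+1}^{-\lambda/p}$, which is the stated formula. Finally, $\Gamma(1/\kap-m)/\Gamma(1/\kap)\leq C\lambda^m$, and $(1-\lambda)^{p'-1/\kap}\leq e^{p'}$.
\end{proof}

Up to multiplication and dilation, $G^\#$ is $(\frac d2(1-u^{2/d}))_+^m$, which increases with $d$ to $\log_+^m(1/u)$. Consequently,
\begin{equation}\label{Gprof}
\text{the profile of $G$ is at most $C\log_+^m(C/u)$, and tends to $F_0$ as $d\to\infty$.}
\end{equation}
A gamma integral shows that $M_0(\lambda)=\int F_0u^{-\kap}du$ is given by
\begin{equation}\label{M0form}
M_0(\lambda)^{1/\kap}=\Gamma(p')(p')^{-m}(1-\kap)^{-p'/\kap}.
\end{equation}

\section{Young's inequality and sums of balls}\label{young}

A radially decreasing density $f$ is the density of $RU$, where $U$ is uniform on $B_1$ and $R>0$ is independent of $U$. We call $V=|B_R|$ the \emph{mixing volume} of $f$. Then
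$$f(x)=\E\bigl[V^{-1}\mathbf 1_{\{V\geq u(x)\}}\bigr],\qquad [f]_a=\E V^{-a}.$$
The vector $U$ is the projection of a vector $\theta$ uniform on the unit sphere of $\R^{d+2}$. Hence, if $f_j$ corresponds to $R_j$ and $V_j$, then $f_1*\dots*f_l$ corresponds to $R=|\sum R_j\theta_j|$, all variables being independent. In the next two lemmas $V$ is the mixing volume of this convolution, $a_j>0$, and $a=\sum a_j$.

\begin{lem}\label{moment}
If $a\leq1$, then $\E V^{-a}\leq4\,Y(a_1,\dots,a_l)^d\prod\E V_j^{-a_j}$.
\end{lem}

\begin{proof}
By Fatou's lemma we may assume that $a<1$. We prove the case $l=2$ with $1/(1-b)$ in place of $4$, where $b=\min(a_1,a_2)$. Since $1/(1-b)\leq4^b$, the lemma then follows by adding one factor at a time.

Say $b=a_2$. By conditioning we may take the $R_j$ constant. We may also assume $R_2\leq R_1$, since otherwise exchanging the radii does not increase the right side. After scaling, and one more use of Fatou's lemma, $R_1=1$ and $R_2=\sqrt z$ with $z<1$. Put $\nu=d/2$. The spherical mean of a Riesz kernel is given by the classical formula
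$$y(z):=\E|\theta_1+\sqrt z\,\theta_2|^{-da}={}_2F_1(\nu a,\nu(a-1);\nu+1;z).$$
We must show that $z^{\nu b}y(z)\leq Y(a-b,b)^d/(1-b)$. In terms of $w=-zy'/(\nu y)$, the hypergeometric equation is
$$z(1-z)w'=\nu P_z(w),\qquad P_z(x)=z(a-x)(1-a+x)-x(1-x),$$
and $w(0)=0$. For $0<x<a$ define
$$\zeta(x)=\frac{x(1-x+1/\nu)}{(a-x)(1-a+x)}.$$
Because $1-x+1/\nu>a-x$, we have
$$\frac{x\zeta'(x)}{\zeta(x)}\geq1-\frac{x}{1-a+x}\geq1-\zeta(x).$$
So $\zeta$ increases from $0$ to $\infty$, and its inverse $w_1$ satisfies $z(1-z)w_1'\leq w_1=\nu P_z(w_1)$ on $(0,1)$. Therefore $z(1-z)(w-w_1)'\geq-q(z)(w-w_1)$, with $q$ continuous on $[0,1)$ and $q(0)=\nu$. The function $(w-w_1)\exp\int_{1/2}^z\frac{q(t)\,dt}{t(1-t)}$ is then non-decreasing and tends to $0$ at $0$. Thus $w\geq w_1$, and
$$\log(z^{\nu b}y(z))\leq\nu\Bigl(b\log z-\int_0^zw_1(t)\frac{dt}t\Bigr)\leq\nu\int_0^b\log\zeta(x)\,dx,$$
since the middle expression is largest at $z=\zeta(b)$. By (\ref{Ader}), the right side equals
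$$d\log Y(a-b,b)+\nu\int_0^b\log\Bigl(1+\frac1{\nu(1-x)}\Bigr)dx,$$
and the last term is at most $-\log(1-b)$.
\end{proof}

For $l\geq2$ the variable $\log V$ has a density $k$, and we write $k_a(s)=e^{-as}k(s)$. Lemma \ref{moment} bounds $\|k_a\|_1$. The gain in the dimension comes from a bound on $\|k_a\|_\infty$.

\begin{lem}\label{density}
Suppose that $a<1$, and that the $a_j$ can be divided into two groups with sums $a',a''\geq2/d$. Then, with an absolute constant $C$,
$$\|k_a\|_\infty\leq\frac{Ca}{\sqrt{da'a''}}\,Y(a_1,\dots,a_l)^d\prod\E V_j^{-a_j}.$$
\end{lem}

\begin{proof}
By conditioning and applying Lemma \ref{moment} to each group, we reduce to $l=2$ and constant radii $r_1,r_2$. Consider the triangle with sides $r_1$, $r_2$, $r_3=|r_1\theta_1+r_2\theta_2|$ and opposite angles $\varphi_1,\varphi_2,\varphi_3$. The angle $\varphi_3$ has density $\sin^d\varphi_3/\int_0^\pi\sin^d$, and the derivative of $\log r_3$ in $\varphi_3$ is $\sin\varphi_1\sin\varphi_2/\sin\varphi_3$. With $a_3=1-a$, the law of sines gives
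\begin{equation}\label{triangle}
k_a(\log|B_{r_3}|)\,|B_{r_1}|^{a_1}|B_{r_2}|^{a_2}=\frac{1}{d\int_0^\pi\sin^d}\Bigl(\prod_{i=1}^3\sin^{a_i}\varphi_i\Bigr)^d\frac{\sin\varphi_3}{\sin\varphi_1\sin\varphi_2}.
\end{equation}
For positive $b_i$ with sum $1$, the concave function $\sum b_i\log\sin\varphi_i$ is largest, among triangles, when $\tan\varphi_i=b_i/\sqrt{b_1b_2b_3}$. There $\sin^2\varphi_1=b_1/((1-b_2)(1-b_3))$, and similarly for the other angles, so
$$\prod\sin^{b_i}\varphi_i=Y(b_1,b_2),\qquad\frac{\sin\varphi_3}{\sin\varphi_1\sin\varphi_2}\leq\frac{b_1+b_2}{\sqrt{b_1b_2}}.$$
The right side of (\ref{triangle}) is largest at the triangle with $(b_i)$ proportional to $(da_1-1,da_2-1,da_3+1)$. At that triangle the last factor is at most $2a/\sqrt{a_1a_2}$. The middle factor is at most $Y(a_1,a_2)^d$ at every triangle, and the first is at most $C/\sqrt d$.
\end{proof}

\begin{prop}\label{lorentz}
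Under the assumptions of Lemma \ref{density}, if $a\leq\sigma$, then for all measurable $f_j$ with $[f_j]_{a_j}<\infty$,
$$\|f_1*\dots*f_l\|_{(a)}\leq C\Bigl(\frac{da'a''}{a^2}\Bigr)^{-a/2}Y(a_1,\dots,a_l)^d\prod[f_j]_{a_j}.$$
\end{prop}

\begin{proof}
By rearrangement, monotone convergence and homogeneity, we may assume that the $f_j$ are radially decreasing densities. Let $g$ be their convolution and $J_a(s)=e^{(1-a)s}\mathbf 1_{\{s<0\}}$. Then $e^{(1-a)s}g^\#(e^s)=(J_a*k_a)(s)$, whence
\begin{equation}\label{Jk}
\|g\|_{(a)}=\|J_a*k_a\|_{(a)}\leq\frac{\|k_a\|_{(a)}}{1-a}\leq p\,\|k_a\|_1^{1-a}\|k_a\|_\infty^a.
\end{equation}
Now apply the two lemmas.
\end{proof}

\section{The error in the Madiman--Wang conjecture}\label{error}

We bound the entropy of a sum from above by a change of measure. Let $\gamma_v$ be the centered Gaussian density with covariance $vI$. Let $(\xi_1,\dots,\xi_n)$ have density
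\begin{equation}\label{xidens}
\gamma_1(0)^{-1}\gamma_{\kap_0}(x_1+\dots+x_n)\prod_{j\geq1}\gamma_{\kap_j}(x_j),
\end{equation}
and put $\xi_0=-\sum_{j\geq1}\xi_j$. For $0\leq i,j\leq n$, the covariance of $\xi_i$ and $\xi_j$ is $(\kap_i\delta_{ij}-\kap_i\kap_j)I$. In particular $\xi_j$ has density $\gamma_{v_j}$. We write $D(\cdot\,\|\,\cdot)$ for the relative entropy of the laws of two random variables.

\begin{prop}\label{trial}
Assume (\ref{normal}). Let $X_j$ be independent with radial densities, and let $\rho_j>0$ be independent random variables. Suppose that $t_j=\log|B_{\rho_j}|-H_j$ satisfies $t_j\leq K\sqrt d$ and $\E t_j^2\leq Kd$. Then
$$h_p\Bigl(\sum X_j\Bigr)\leq\RR+\sum_j\bigl(\lambda_j\E t_j+p'D(\rho_j\,\|\,|X_j|)\bigr)+\tfrac12\log(1+d\eps+\Var t_1)+C(p,K).$$
\end{prop}

\begin{proof}
Here constants may depend on $K$. Take $\xi$ independent of $\rho$, and put
$$S=\sum X_j,\qquad S'=\sum_{j\geq1}\rho_j\frac{\xi_j}{|\xi_j|},\qquad T(x)=\frac{|x|^2}{2v_0}-\frac d2,\qquad W^2=1+d\eps+\Var t_1.$$
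The relative entropy of $(\xi_1,\dots,\xi_n)$ with respect to the product of its marginals is $\frac d2\log(\prod_{j\geq1}(1-\kap_j)/\kap_0)$. By data processing and (\ref{normal}),
\begin{equation}\label{dpi}
p'D(S'\,\|\,S)\leq\RR-H_0+p'\sum D(\rho_j\,\|\,|X_j|).
\end{equation}

\begin{cla}\label{Tclaim}
The mean $\bar T=\E T(S')$ is at most $\sum\lambda_j\E t_j+\frac12\log d+C$, and $\E|T(S')-\bar T|\leq CW$.
\end{cla}

\begin{proof}
We have $\rho_j=\sqrt{dv_j}\,e^{(t_j+L)/d}$, where $L=\frac12\log d+O(1)$ by Stirling's formula. The exponent is bounded above, so
$$\E(\rho_j-\sqrt{dv_j})^2\leq Cv_j,\qquad \E\rho_j\leq\sqrt{dv_j}\Bigl(1+\frac{\E t_j+L+C}d\Bigr),\qquad\Var\rho_1^2\leq C\Var t_1.$$
Write $S'=-\xi_0+\sum e_j$, with $e_j=(\rho_j-|\xi_j|)\xi_j/|\xi_j|$. Then $\E|e_j|^2\leq Cv_j$. Given $\rho$, the vector $e_j$ is an odd function of $\xi_j$. For $i\neq j$ the correlation of $\xi_i$ and $\xi_j$ has modulus $\kap_i\kap_j/\sqrt{v_iv_j}$, so expanding in Hermite polynomials gives $|\E\langle e_i,e_j\rangle|\leq C\kap_i\kap_j$. Hence $e=\sum_{j\geq2}e_j$ satisfies $\E|e|^2\leq C\eps$.

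Since $\E[-\xi_0\mid\xi_j]=\kap_0\kap_j\xi_j/v_j$,
$$\E\langle-\xi_0,e_j\rangle=\frac{\kap_0\kap_j}{v_j}\bigl(\E\rho_j\,\E|\xi_j|-dv_j\bigr)\leq v_0\lambda_j(\E t_j+L+C).$$
Expanding $\E|S'|^2$ gives the first assertion. For the second, put $\Xi=\sum_{j\geq2}\xi_j$, so that $\E|\Xi|^2\leq d\eps$ and
$$|S'|^2=\rho_1^2+\langle2\xi_1+\Xi,\Xi\rangle+2\langle e_1,\Xi\rangle+\langle2\xi_1+2e_1+2\Xi+e,e\rangle.$$
The second term is a sum of $d$ independent variables of variance at most $C\eps$. The last two have $L^1$ norm at most $C\sqrt{d\eps}$, by the Cauchy--Schwarz inequality.
\end{proof}

Consider the probability density $\psi=I^{-1}\gamma_{v_0}e^{-|T-\bar T|/W}$. Its normalizing constant satisfies $I\leq CW/\sqrt d$. This is trivial for $d=1$. For $d\geq2$ it holds because, under $\gamma_{v_0}$, the variable $T+d/2$ has a gamma density bounded by $C/\sqrt d$. H\"older's inequality and the Gibbs variational inequality give
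$$h_p(S)\leq-p'\log\E\psi(S)^\sigma\leq-\E\log\psi(S')+p'D(S'\,\|\,S).$$
As $-\log\psi=H_0+T+|T-\bar T|/W+\log I$, the proposition follows from (\ref{dpi}) and Claim \ref{Tclaim}.
\end{proof}

\begin{thm}\label{general}
Let $1<p<\infty$. For all $d\geq1$, $n\geq2$ and $H_1\geq\dots\geq H_n$,
$$\bigl|\HH-\RR-\tfrac12\log(1+d\eps^3)\bigr|\leq C,\qquad\bigl|\GG-\RR-\tfrac12\log(1+d\eps)\bigr|\leq C,$$
where $C$ depends only on $p$. The supremum of $\GG-\HH$ over $n$ and the $H_j$ is $\frac13\log d+O(1)$, and this remains true with $n=2$ fixed.
\end{thm}

\begin{proof}
We start with the lower bounds. If $d\eps\leq9p'$, they follow from $\GG\geq\HH\geq\RR$. Otherwise, divide $\kap_1,\dots,\kap_n$ into two groups with $a'a''\geq2\sigma^2\eps/9$. To do so, separate $\kap_1$ from the rest if $\lambda_1\geq1/3$, and take a group with sum between $\sigma/3$ and $2\sigma/3$ if not. Then $a',a''\geq2/d$, and Proposition \ref{lorentz} shows that vectors with densities $f_j$ satisfy
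$$h_p\Bigl(\sum X_j\Bigr)\geq\RR+\tfrac12\log(d\eps)-p'\sum\log\bigl(e^{\kap_jH_j}[f_j]_{\kap_j}\bigr)-C.$$
By (\ref{lorprof}) and (\ref{Mform}), $e^{\kap_jH_j}[f_j]_{\kap_j}\leq(C/\eps)^{\kap_j}$. So $\HH\geq\RR+\frac12\log(d\eps^3)-C$, which together with $\HH\geq\RR$ is the required bound. For generalized Gaussians, Jensen's inequality and (\ref{Gprof}) give $[f_j]_{\kap_j}\leq[f_j]_\sigma^{\lambda_j}\leq C^{\lambda_j}e^{-\kap_jH_j}$, and the lower bound for $\GG$ follows.

For the upper bound on $\GG$, apply Proposition \ref{trial} with $X_j=Z_j$ and $\rho_j$ distributed as $|Z_j|$. By (\ref{Gprof}), $t_j\leq C$ and $\E t_j^2\leq C$.

For the upper bound on $\HH$, keep these choices for $j\geq2$, and put
$$b=\min\bigl(1/\eps,\sqrt{1+d\eps}\bigr),\qquad\beta=\sigma+\frac1{pb}\in[\sigma,1],\qquad t_*=p'\log\beta+m\log b.$$
Let $X_1$ have density $\beta u_*^{-\beta}u(x)^{\beta-1}$ on $\{u(x)\leq u_*\}$, where $u_*=e^{H_1+t_*}$. Direct integration gives $h_p(X_1)=H_1$. Moreover $\log u(X_1)-H_1$ is distributed as $t_*-\mathsf E/\beta$, with $\mathsf E$ standard exponential. Choose $\rho_1$ so that $t_1=t_*-b\mathsf E$. Proposition \ref{trial} applies with $K=C$, and $\Var t_1=b^2\leq1+d\eps$. We have $D(\rho_1\,\|\,|X_1|)=\beta b-1-\log(\beta b)$, so
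$$\lambda_1\E t_1+p'D(\rho_1\,\|\,|X_1|)=-1-\log b+\eps(b-t_*)\leq C-\log b.$$
Thus $\HH\leq\RR+\frac12\log((1+d\eps)/b^2)+C$, and $(1+d\eps)/b^2\leq1+d\eps^3$.

Finally, $(1+d\eps)/(1+d\eps^3)\leq2d^{2/3}$ for all $\eps$. This ratio is at least $cd^{2/3}$ for $\eps=\frac12d^{-1/3}$, a value which occurs with $n=2$.
\end{proof}

\section{The minimizers in high dimensions}\label{limit}

In this section $n$ and $\lambda$ are fixed, and constants may depend on them. Let $\Sigma$ be the matrix indexed by $0,\dots,n$ with unit diagonal and $\Sigma_{ij}=\kap_i\kap_j/((1-\kap_i)(1-\kap_j))$ for $i\neq j$. We shall see that it is positive definite. Put
$$q=(\Sigma^{-1})_{00}-\sigma>0,\qquad\Theta=(\pi\det\Sigma)^{-1/2}\Bigl(\frac{\pi}{pq}\Bigr)^{1/(2p)}.$$

\begin{thm}\label{highdim}
Fix $1<p<\infty$, $n\geq2$ and the weights $\lambda_j$. As $d\to\infty$,
$$\HH=\RR+\tfrac12\log d-p'\log\Bigl(\Theta\prod M(\lambda_j)\Bigr)+o(1),$$
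and the same formula holds for $\GG$ with $M_0$ in place of $M$. The radially decreasing densities with entropies $H_j$ and profiles $F_{\lambda_j}$ attain $\HH+o(1)$. For any densities with entropies $H_j$ that attain $\HH+o(1)$, the $j$-th profile converges to $F_{\lambda_j}$ in $L^1$ and $L^p$.
\end{thm}

\begin{proof}
Assume (\ref{normal}). For $y\in\R^{n+1}$ define $r_j$ by $\log|B_{r_j}|=H_j+\sqrt d\,y_j$. Let $k$ be the density of the logarithm of the mixing volume for the sum of uniform vectors on $B_{r_1},\dots,B_{r_n}$, evaluated at $\log|B_{r_0}|$. Put
$$K_d(y)=\sqrt d\,k\,(\Pi/Y)^d,\qquad\Pi=\prod_{j\geq1}(r_j/r_0)^{\kap_j}.$$
Adding a common constant to all the $y_j$ does not change $K_d$.

\begin{cla}\label{kernel}
For large $d$ we have $K_d(y)\leq Ce^{-\max|y_i-y_j|}$. Locally uniformly,
$$K_d(y)\to\frac{\kap_0\,e^{-\Omega(y)}}{\sqrt{\pi\det\Sigma}\,\prod_{j\geq1}(1-\kap_j)},\qquad\Omega(y)=\langle\Sigma^{-1}y,y\rangle-\sum_{j\geq0}(1-\kap_j)y_j^2\geq0.$$
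\end{cla}

\begin{proof}
For $0\leq i,j\leq n$, increase $\kap_i$ and decrease $\kap_j$ by $d^{-1/2}$, keeping the radii fixed. By (\ref{Ader}) and (\ref{normal}), this multiplies $(\Pi/Y)^d$ by $e^{y_i-y_j+O(1)}$. Lemma \ref{density} with the new exponents gives the first assertion.

Now take the vectors $\xi_j$ of (\ref{xidens}) in $\R^N$, where $N=d+2$. Let $P$ be the joint density of the variables $\log(\omega_d|\xi_j|^d)$, $0\leq j\leq n$, and let $P_j$ be its marginals. We evaluate all of them at the points $\log|B_{r_j}|$. Polar coordinates give, for some $c_d>0$,
$$P_j=c_dr_j^N\gamma_{v_j}(r_j),\qquad P=\gamma_1(0)^{-1}\gamma_{\kap_0}(r_0)\,k\prod_{j\geq1}c_dr_j^N\gamma_{\kap_j}(r_j).$$
Since $\prod_{j\geq0}\gamma_{\kap_j}(r_j)=\gamma_1(0)Y^{-N}\prod_{j\geq0}\gamma_{v_j}(r_j)^{1-\kap_j}$, we obtain
\begin{equation}\label{KP}
K_d=\sqrt d\,(Y/\Pi)^2\,P\prod_{j\geq0}P_j^{\kap_j-1}.
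\end{equation}

The vector $(|\xi_j|^2/v_j)_{j\geq0}$ is a sum of $N$ independent copies of a vector with mean $(1,\dots,1)$ and covariance $2\Sigma$. The forms $x_0^2,\dots,x_n^2$ are linearly independent on the hyperplane $\sum x_j=0$, because $n\geq2$. So $\Sigma$ is positive definite, and the characteristic function of one copy has modulus at most $(1+c|t|^2)^{-1/4}$. A power of it is integrable. By the local limit theorem \cite[Theorem 19.1]{BR}, the normalized sums have, for large $N$, continuous densities converging uniformly to the Gaussian density. In particular $P$ is continuous. As the law of the mixing volume is weakly continuous in the radii, (\ref{KP}) gives a version of $k$ for every $r_1,\dots,r_n$.

For bounded $y$ we have $r_j^2/v_j=N+2\sqrt N\,y_j+o(\sqrt N)$. Hence
$$P\sim(\pi d)^{-(n+1)/2}(\det\Sigma)^{-1/2}e^{-\langle\Sigma^{-1}y,y\rangle},\qquad P_j\sim(\pi d)^{-1/2}e^{-y_j^2},$$
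while $(Y/\Pi)^2\to\kap_0/\prod_{j\geq1}(1-\kap_j)$. This gives the limit. Finally, $\Sigma\operatorname{diag}(1-\kap_j)$ is a stochastic matrix. Its eigenvalues are at most $1$, which means that $\Omega\geq0$.
\end{proof}

Let $f_j$ be radially decreasing densities with entropies $H_j$, profiles $F^{(j)}$ and mixing volumes $V_j$, and let $g$ be their convolution. Let $\mu_j$ be the law of $\log V_j-H_j$ under the probability weighted by $V_j^{-\kap_j}/[f_j]_{\kap_j}$. Conditioning on the $V_j$, we see that the function $k_\sigma$ associated with $g$ is
$$k_\sigma(H_0+\sqrt d\,y_0)=\frac{Y^d\prod[f_j]_{\kap_j}}{\sqrt d}\int K_d\Bigl(y_0,\frac{s_1}{\sqrt d},\dots,\frac{s_n}{\sqrt d}\Bigr)\prod\mu_j(ds_j).$$
By Claim \ref{kernel} and translation invariance,
$$\sup_{y_1,\dots,y_n}\|K_d(\cdot,y_1,\dots,y_n)\|_p\to\frac{\kap_0\Theta}{\prod_{j\geq1}(1-\kap_j)}.$$
Indeed, $\Omega$ is a non-negative quadratic polynomial in $y_0$ with leading coefficient $q$, so the supremum for the limiting kernel is attained at $y_1=\dots=y_n=0$. Now (\ref{Jk}), Minkowski's inequality and (\ref{lorprof}) give
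\begin{equation}\label{asym}
-p'\log\|g\|_p\geq\RR+\tfrac12\log d-p'\log\Bigl(\Theta\prod_j\int F^{(j)}u^{-\kap_j}du\Bigr)+o(1),
\end{equation}
uniformly in the $f_j$. By rearrangement, this holds for arbitrary densities.

Suppose that the $\mu_j$ form a tight family as $d$ varies. Then for every $y_0$,
$$\frac{\sqrt d\,(J_\sigma*k_\sigma)(H_0+\sqrt d\,y_0)}{Y^d\prod[f_j]_{\kap_j}}\to p\lim_{d\to\infty}K_d(y_0,0,\dots,0),$$
so Fatou's lemma and the identity in (\ref{Jk}) give equality in (\ref{asym}). For a fixed profile, $\mu_j$ does not depend on $d$. For generalized Gaussians tightness follows from (\ref{Gprof}), which gives $V_j\leq Ce^{H_j}$ and $\E V_j^{-\sigma}\leq Ce^{-\sigma H_j}$, since $\kap_j<\sigma$. All the assertions now follow from Lemma \ref{carlson} and (\ref{Gprof}).
\end{proof}

\begin{rem}\label{values}
Let the entropies be equal, and put $x=np'$. By (\ref{Mform}) and (\ref{M0form}),
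$$\lim_{d\to\infty}(\GG-\HH)=\log\frac{x^m\Gamma(x-m)}{\Gamma(x)}+(m-x)\log\Bigl(1-\frac1n\Bigr)+p'x\log\Bigl(1-\frac1x\Bigr).$$
Stirling's series shows that this is $\frac1{4pn^2}+O_p(n^{-3})$. For $p=n=2$ it is $\log\frac{2187}{2048}\approx0.066$. In that case $\det\Sigma=\frac{64}{81}$ and $q=\frac34$, and the theorem says that the best constant in $\|f*f\|_2^2\leq C_d\|f\|_1^2\|f\|_2^2$ satisfies
$$C_d\sim\frac{27}{4}\sqrt{\frac{2}{3\pi d}}\,\Bigl(\frac4{3\sqrt3}\Bigr)^d.$$
\end{rem}

\section{Radially decreasing minimizers are close to the generalized Gaussian}\label{close}

We turn to identically distributed summands. By scaling we take their entropy to be $0$. Put $\kap=\sigma/n$ and
$$\Lambda=\sup\{\|f^{*n}\|_p:\ f\geq0,\ \|f\|_1=\|f\|_p=1\}.$$
By \cite[Proposition 2.2]{JLPP}, the supremum is attained at a radially decreasing density.

\begin{thm}\label{iid}
Let $1<p<\infty$, $d\geq1$ and $n\geq2$. Let $Q$ be a radially decreasing density attaining $\Lambda$, and let $G$ be the generalized Gaussian with the same entropy. Then $\|Q-G\|_1\leq C/n$. Moreover, for any independent and identically distributed $X_j$ with finite entropy, and independent generalized Gaussians $Z_j$ with the same entropy,
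$$h_p(X_1+\dots+X_n)\geq h_p(Z_1+\dots+Z_n)-\frac C{n^2}.$$
The constant $C$ depends only on $p$. Among bounds independent of $d$, both orders are optimal.
\end{thm}

The Euler--Lagrange equation expresses $Q^{p-1}$ through a long convolution. We shall show that this convolution is nearly a quadratic polynomial, using the following estimate. Below, $n_0$ and $d_0$ are large constants depending only on $p$.

\begin{lem}\label{smooth}
Let $n\geq n_0$, and let $g$ be a convolution of $n-2$ radially decreasing densities $f_j$ with $\|f_j\|_p\leq2$. Then $g\in W^{4,1}(\R^d)$, and for all $w_1,w_2$ with $[w_i]_\kap<\infty$,
$$\|w_1*w_2*\Delta^2g\|_p\leq C(d/n)^2\Lambda\,[w_1]_\kap[w_2]_\kap.$$
\end{lem}

\begin{proof}
Write $Y_l(a)=Y(a/l,\dots,a/l)$. The upper bound for $\GG$ in Theorem \ref{general} gives
\begin{equation}\label{Lamlow}
\Lambda\geq c\,d^{-\sigma/2}Y_n(\sigma)^d.
\end{equation}
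Lemma \ref{carlson} gives $[f_j]_b\leq C^b$ for $b\leq\sigma/2$. By (\ref{Ader}), $(\log Y_l^2)'(a)\leq-\log(l(1-a))$, so
\begin{equation}\label{Yshift}
Y_l(a+1/d)^d\leq C\,l^{-1/2}\,Y_l(a)^d\quad\text{if $a=0$ or $a+1/d\leq1/2$},
\end{equation}
where $Y_l(0)=1$.

Write $g=g_1*\dots*g_5$, where each of $g_1,\dots,g_4$ has $l=\lfloor n/5\rfloor$ factors. Let $i\leq4$, and let $k$ be the density of the logarithm of the mixing volume of $g_i$. Then $|\nabla g_i(x)|=d\,k(\log u(x))/(|x|u(x))$, and so
\begin{equation}\label{grad}
\|\nabla g_i\|_{(a)}=d\omega_d^{1/d}\|k_{a+1/d}\|_{(a)}\leq C\sqrt d\,\|k_{a+1/d}\|_{(a)}.
\end{equation}
With $a=0$, Lemma \ref{moment} and (\ref{Yshift}) give $\|\nabla g_i\|_1\leq C\sqrt{d/n}$. Thus $g\in W^{4,1}$, and by the Cauchy--Schwarz inequality,
\begin{equation}\label{fourgrad}
|w_1*w_2*\Delta^2g|\leq|\nabla g_1|*\dots*|\nabla g_4|*|w_1*w_2*g_5|.
\end{equation}

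Suppose that $d\geq d_0$. Put $a=l\kap\in[\sigma/6,\sigma/5]$ and $a_5=\sigma-4a$. Each collection of factors can be divided into two nearly equal groups, so Lemmas \ref{moment} and \ref{density} apply to $k_{a+1/d}$. With (\ref{Yshift}), (\ref{grad}) and Proposition \ref{lorentz}, we get
\begin{align*}
\|\nabla g_i\|_{(a)}&\leq C\sqrt{d/n}\;d^{-a/2}Y_l(a)^d,\\
\|w_1*w_2*g_5\|_{(a_5)}&\leq Cd^{-a_5/2}Y_{n-4l}(a_5)^d[w_1]_\kap[w_2]_\kap.
\end{align*}
Apply (\ref{beckner}) to (\ref{fourgrad}). The Young constants multiply to $Y_n(\sigma)^d$, and the gains to $d^{-\sigma/2}$, so (\ref{Lamlow}) finishes this case.

Suppose that $d<d_0$. Then the $L^p$ norm of (\ref{fourgrad}) is at most $Cn^{-2}\|w_1*w_2*g_5\|_p$. Apply (\ref{beckner}) with exponent $\kap$ for $w_1,w_2$ and equal exponents for the factors of $g_5$. All the exponents are of order $1/n$, and $b^b\leq A(b)^2\leq(eb)^b$. So this Young constant and $Y_n(\sigma)$ are both of order $n^{-\sigma/2}$. As $d$ is bounded, we may again conclude by (\ref{Lamlow}).
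\end{proof}

\begin{proof}[Proof of Theorem \ref{iid}]
For $n<n_0$ the first inequality is trivial, and the second follows from Theorem \ref{general}, since $\eps\geq1/2$. Let $n\geq n_0$, and put
$$\phi=\Lambda^{-p}(Q^{*n})^{p-1},\qquad\psi=Q^{*(n-1)}*\phi.$$
Then $\|\phi\|_{p'}=1/\Lambda$ and $\int Q\psi=1$. The function $\psi$ is radially decreasing, and it is $C^4$ by Lemma \ref{smooth}, since $Q*\phi$ is bounded and continuous.

By scaling, every density $f\in L^p$ satisfies $\int f^{*n}\phi\leq\|f\|_p$, with equality at $Q$. Differentiating along the segment from $Q$ to $f$ gives $\int f(n\psi-Q^{p-1})\leq n-1$, again with equality at $Q$. After modifying $Q$ on a null set, we get
\begin{equation}\label{EL}
Q^{p-1}=(n\psi-n+1)_+.
\end{equation}
On $\{Q>0\}$ this is the equation found in \cite{JLPP}.

Let $\Av h(r)$ denote the average of a function $h$ over $B_r$. For radial $h\in C^2$ we have $h'(r)=\frac rd\Av(\Delta h)(r)$ and $(\Av h)'(r)=\E[|U|h'(r|U|)]$. Lemma \ref{smooth}, with $w_1$ the uniform density on $B_r$ and $w_2=Q$, gives
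$$|\Av(\Delta^2\psi)(r)|\leq C(d/n)^2|B_r|^{-\kap}.$$
It follows that $\beta(r):=-n\psi'(r)/(2r)=-\frac n{2d}\Av(\Delta\psi)(r)\geq0$ satisfies
\begin{equation}\label{betader}
|\beta'(r)|\leq\frac Cn\,r\,|B_r|^{-\kap}.
\end{equation}
By Taylor's formula in the variable $r^2$, for all $r,s>0$,
\begin{equation}\label{taylor}
\bigl|n\psi(r)-n\psi(s)+\beta(s)(r^2-s^2)\bigr|\leq\frac Cn(r^2-s^2)^2|B_{\min(r,s)}|^{-\kap}.
\end{equation}

\begin{cla}\label{support}
The support of $Q$ is a ball $B_R$ with $1\leq|B_R|\leq C$, and $\beta(R)\asymp1$.
\end{cla}

\begin{proof}
The support has volume at least $1$ by H\"older's inequality. Also $Q(r)\leq1/u$, where $u=|B_r|$. Choose $s$ with $|B_s|=1$, so that $s^2\asymp d$. Put $\alpha=n\psi(s)-n+1\in[0,1]$ and $\beta_0=\beta(s)$. We have $r^2-s^2=s^2(u^{2/d}-1)$, and therefore
$$c(1-u)\leq s^2-r^2\leq C\log(1/u)\quad(u\leq1),\qquad c\log u\leq r^2-s^2\leq Cu^2\quad(u\geq1).$$
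Outside $B_s$ we have $Q^{p-1}\leq\alpha$. Using (\ref{EL}) and (\ref{taylor}) inside $B_s$, we find
$$1=\int Q^p\leq\alpha+C(\alpha+\beta_0+1/n)^{p'}.$$
So $\alpha+\beta_0\geq2c_1$ for some $c_1=c_1(p)\in(0,1)$. If $\alpha\geq c_1$, use (\ref{taylor}) at the volume $u$ with $u^{1-p}=c_1/2$. There $n\psi-n+1\leq c_1/2$, so $C\beta_0\geq c_1/2-C/n$. In either case, $\beta_0\geq c$.

Next, (\ref{taylor}) at $u=1/2$ gives $\beta_0\leq C$. At a sufficiently large constant $u$ it gives $n\psi-n+1<0$, provided $n_0$ is large. Thus $|B_R|\leq C$, and $\beta(R)=\beta_0+O(1/n)$ by (\ref{betader}).
\end{proof}

On $B_R$ we use the variable $t=\log(|B_R|/u)$. Lebesgue measure becomes $|B_R|e^{-t}dt$, and $R^2-r^2\leq Ct$. By (\ref{EL}), Claim \ref{support}, and (\ref{taylor}) with $s=R$,
$$Q^{p-1}=\beta(R)(R^2-r^2)\bigl(1+O(te^{\kap t}/n)\bigr).$$
Raise this to the power $m$, using $|(1+x)^m-1|\leq C|x|(1+|x|)^m$ for $x\geq-1$. Integrating, we see that $(\beta(R)(R^2-r^2)_+)^m$ has integral $1+O(1/n)$. Hence the generalized Gaussian $G_R$ with support $B_R$ satisfies
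\begin{equation}\label{relative}
Q=G_R(1+\delta),\qquad|\delta|\leq\frac Cn(1+t)^{p'}e^{t/n},\qquad G_R\leq Ct^m.
\end{equation}
In particular $\|Q-G_R\|_1+\|Q-G_R\|_p\leq C/n$. So $G$ is obtained from $G_R$ by a dilation that changes volumes by a factor $1+O(1/n)$. Such a dilation moves a radially decreasing density by $O(1/n)$ in $L^1$. This proves the first inequality.

For the second, we expand the $n$-fold convolution around $Q$:
$$G_R^{*n}=Q^{*n}+n(G_R-Q)*Q^{*(n-1)}+(G_R-Q)^{*2}*\sum_{j=0}^{n-2}(j+1)Q^{*j}*G_R^{*(n-2-j)}.$$
Since $G_R-Q$ has integral zero, it equals $\Delta w$, where $w$ vanishes outside $B_R$ and
$$w(r)=-\frac1d\int_r^Rs\,\Av(G_R-Q)(s)\,ds\qquad(r\leq R).$$
H\"older's inequality gives $|\Av(G_R-Q)(s)|\leq\frac Cn|B_s|^{-1/p}$. Thus $|w|\leq\frac C{nd}te^{t/p}$ and $[w]_\kap\leq C/(nd)$. By Lemma \ref{smooth}, the last term of the expansion has $L^p$ norm at most
$$Cn^2(d/n)^2(nd)^{-2}\Lambda=C\Lambda/n^2.$$
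Integrate the expansion against $\phi$ and use (\ref{EL}). The result is
$$\frac{\|G_R^{*n}\|_p}{\Lambda}\geq1+n\int(G_R-Q)\psi-\frac C{n^2}=\int G_RQ^{p-1}-\frac C{n^2}.$$
Now $|1-p(1+\delta)^{p-1}+(p-1)(1+\delta)^p|\leq C\delta^2(1+|\delta|)^p$. Integrating against $G_R^p$ and using (\ref{relative}), we get
$$\int G_RQ^{p-1}\geq\frac1p\|G_R\|_p^p+\frac1{p'}-\frac C{n^2}\geq\|G_R\|_p-\frac C{n^2}.$$
By scaling, $\|G^{*n}\|_p=\|G_R^{*n}\|_p/\|G_R\|_p\geq\Lambda(1-C/n^2)$. This is the second inequality.

It remains to prove optimality. For equal entropies the optimal profiles in Theorem \ref{highdim} coincide, so $Q$ attains $\HH+o(1)$ as $d\to\infty$. Remark \ref{values} then shows that the order $n^{-2}$ is optimal. Also $\|Q-G\|_1\to\|F_{1/n}-F_0\|_1$. Write $F_\lambda=\alpha((e^{\kap t}-1)/\kap)^m$, with $\kap=\sigma\lambda$ and $t=\log(u_*/u)$. The normalizing constants $\alpha,u_*$ are differentiable at $\kap=0$. So the derivative of $\log F_\lambda$ in $\kap$ at $0$ has the form $mt/2+b+b'/t$, which is not identically zero. By Fatou's lemma, $\liminf n\|F_{1/n}-F_0\|_1>0$.
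\end{proof}

\section{Remarks}

The constant $M$ also appears in an inequality that holds in every dimension. It shows how much of Rogozin's theorem survives at finite $p$. The loss in it tends to $0$ as $p\to\infty$, and equals $\log\frac{27}{16}$ for $p=n=2$.

\begin{prop}
Let $1<p<\infty$ and $\kap=\sigma/n$. Let $X_1,\dots,X_n$ be independent with equal finite entropies, and let $U_j$ be independent and uniform on a ball, with that same entropy. Then
$$h_p\Bigl(\sum X_j\Bigr)\geq h_p\Bigl(\sum U_j\Bigr)-np'\log\bigl((1-\kap)M(1/n)\bigr).$$
No smaller loss is valid in all dimensions.
\end{prop}

\begin{proof}
Let $\tau(r_1,r_2,r_3)$ be the measure of $\{(x,y)\in B_{r_1}\times B_{r_2}:x+y\in B_{r_3}\}$. For a unit vector $e$,
$$r_1\partial_1\tau=d\,|B_{r_1}|\,|B_{r_2}\cap(B_{r_3}+r_1e)|.$$
We claim that $r_1\partial_1\tau\leq r_2\partial_2\tau$ when $r_1\geq r_2$. This is immediate unless the $r_i$ are the sides of a triangle, with opposite angles $\varphi_i$. In that case the intersection is a union of two caps, of total volume $|B_{r_2}|\chi(\varphi_3)+|B_{r_3}|\chi(\varphi_2)$, where $\chi(\varphi)=\int_0^\varphi\sin^d/\int_0^\pi\sin^d$. Hence
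$$r_1\partial_1\tau-r_2\partial_2\tau=d\,|B_{r_3}|\bigl(|B_{r_1}|\chi(\varphi_2)-|B_{r_2}|\chi(\varphi_1)\bigr).$$
Since $\sin^d$ is log-concave, $\chi/\sin^d$ is increasing, and the claim follows from the law of sines.

Normalize the common entropy to be $0$, and let $\chi_r$ be the uniform density on $B_r$. By the claim, for radially decreasing $\phi\geq0$ the integral $\int(\chi_{r_1}*\dots*\chi_{r_n})\phi$ does not decrease when two radii move towards each other with their product fixed. Finitely many such moves make all the radii equal. By duality and scaling,
$$\|\chi_{r_1}*\dots*\chi_{r_n}\|_p\leq e^{-\sigma h_p(\sum U_j)}\prod|B_{r_j}|^{-\kap}.$$
Rearrangement and Minkowski's inequality give the same bound for $\|f_1*\dots*f_n\|_p$, with $[f_j]_\kap\leq(1-\kap)M(1/n)$ in place of $|B_{r_j}|^{-\kap}$. This is the inequality. Its sharpness follows from equality in (\ref{asym}) for the profiles $F_{1/n}$ and $\mathbf 1_{(0,1)}$.
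\end{proof}

Our arguments do not give a closed form for the minimizer in a fixed dimension, even in the case $d=1$, $p=n=2$ of \cite{JLPP}. We have also not tracked the dependence of the constants on $p$. It would be interesting to know whether the bounds of Theorem \ref{iid} hold with an absolute constant.

\begin{thebibliography}{MMX}

\bibitem[Be]{Be} W. Beckner, \emph{Inequalities in Fourier analysis}, Ann. of Math. 102 (1975), 159--182.

\bibitem[BR]{BR} R. N. Bhattacharya and R. Ranga Rao, \emph{Normal Approximation and Asymptotic Expansions}, Wiley, 1976.

\bibitem[BC]{BC} S. G. Bobkov and G. P. Chistyakov, \emph{Entropy power inequality for the R\'enyi entropy}, IEEE Trans. Inform. Theory 61 (2015), 708--714.

\bibitem[BM]{BM} S. G. Bobkov and A. Marsiglietti, \emph{Variants of the entropy power inequality}, IEEE Trans. Inform. Theory 63 (2017); arXiv:1609.04897.

\bibitem[BL]{BL} H. J. Brascamp and E. H. Lieb, \emph{Best constants in Young's inequality, its converse, and its generalization to more than three functions}, Adv. Math. 20 (1976), 151--173.

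\bibitem[BLL]{BLL} H. J. Brascamp, E. H. Lieb and J. M. Luttinger, \emph{A general rearrangement inequality for multiple integrals}, J. Funct. Anal. 17 (1974), 227--237.

\bibitem[CHV]{CHV} J. Costa, A. Hero and C. Vignat, \emph{On solutions to multivariate maximum $\alpha$-entropy problems}, Lecture Notes in Comput. Sci. 2683, Springer, 2003.

\bibitem[DCT]{DCT} A. Dembo, T. M. Cover and J. A. Thomas, \emph{Information theoretic inequalities}, IEEE Trans. Inform. Theory 37 (1991), 1501--1518.

\bibitem[JLPP]{JLPP} B. Jaye, G. V. Livshyts, G. Paouris and P. Pivovarov, \emph{Remarks on the R\'enyi entropy of a sum of IID random variables}, arXiv:1904.08038.

\bibitem[Ki]{Ki} J. F. C. Kingman, \emph{Random walks with spherical symmetry}, Acta Math. 109 (1963), 11--53.

\bibitem[KK]{KK} H. K\"onig and S. Kwapie\'n, \emph{Best Khintchine type inequalities for sums of independent, rotationally invariant random vectors}, Positivity 5 (2001), 115--152.

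\bibitem[Le]{Le} V. I. Levin, \emph{Exact constants in inequalities of the Carlson type}, Dokl. Akad. Nauk SSSR 59 (1948), 635--638.

\bibitem[Li]{Li} J. Li, \emph{R\'enyi entropy power inequality and a reverse}, Studia Math. 242 (2018), 303--319.

\bibitem[LYZ]{LYZ} E. Lutwak, D. Yang and G. Zhang, \emph{Moment-entropy inequalities for a random vector}, IEEE Trans. Inform. Theory 53 (2007), 1603--1607.

\bibitem[MMX]{MMX} M. Madiman, J. Melbourne and P. Xu, \emph{Rogozin's convolution inequality for locally compact groups}, arXiv:1705.00642.

\bibitem[RS]{RS} E. Ram and I. Sason, \emph{On R\'enyi entropy power inequalities}, IEEE Trans. Inform. Theory 62 (2016); arXiv:1601.06555.

\bibitem[Ro]{Ro} B. A. Rogozin, \emph{An estimate for the maximum of the convolution of bounded densities}, Teor. Veroyatnost. i Primenen. 32 (1987), 53--61.

\bibitem[WM]{WM} L. Wang and M. Madiman, \emph{Beyond the entropy power inequality, via rearrangements}, IEEE Trans. Inform. Theory 60 (2014); arXiv:1307.6018.

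\bibitem[WL]{WL} H. Wu and Y. Li, \emph{Dimension-uniform sharpness in R\'enyi entropy power inequalities}, arXiv:2612.24538.

\end{thebibliography}

\end{document}
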